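# Unconstrained Subset Scanning With Uncertainty: A Logarithmic Approximation for the Sample-Average Kulldorff Statistic, Optimal Under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

When counts are known exactly, the subset of $n$ locations with the largest Kulldorff score can be found by sorting. When they are uncertain, one maximizes the average score over $N$ sampled scenarios, and sorting by count-to-baseline ratio no longer works. We determine how well this objective can be approximated when there are no connectivity or size constraints. We give a deterministic polynomial-time $O(\log n)$-approximation for arbitrary counts, arbitrary baselines and any number of scenarios. We also prove that no polynomial-time algorithm has ratio $o(\log n)$, assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH). The same two bounds hold for the classical problem of splitting a categorical attribute in two so as to maximize information gain with many classes.

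## 1 Introduction

A scan statistic searches for a set of locations whose event counts are unexpectedly high. The standard score is the likelihood ratio of Kulldorff (1997). Many practical methods rest on *linear-time subset scanning* (Neill 2012): after sorting the locations by count-to-baseline ratio, the best of all $2^n$ subsets is a prefix.

Real counts are affected by reporting and geocoding errors. Cadena, Basak, Vullikanti, and Deng (2018) therefore proposed sampling $N$ plausible datasets and maximizing either the average score, called the sample average approximation (SAA), or the minimum score. They showed that fast subset scanning can fail under uncertainty, since their max-min problem is NP-hard even without connectivity constraints. For SAA they gave a data-dependent bound for the Berk-Jones statistic, using an algorithm exponential in the solution size.

This leaves open how much of fast subset scanning survives when the uncertainty is arbitrary. The same objective arises when several data streams are monitored together, and when a decision tree splits an attribute with many classes. Exact algorithms are exponential in $N$ or $n$. To our knowledge, no polynomial-time algorithm with a subpolynomial ratio was known. Our contributions are as follows.

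- **A logarithmic approximation.** Without connectivity or size constraints, SAA for the Kulldorff statistic has a deterministic polynomial-time $O(\log n)$-approximation (Theorem 2). The ratio does not depend on $N$, the magnitudes of the data, the signal strength, or correlations in the noise. The algorithm still sorts and scans, but takes its priorities from a semidefinite program.
- **A matching lower bound.** Under randomized Gap-ETH, no polynomial-time algorithm has ratio $o(\log n)$, even with equal baselines (Theorem 1). The main ingredient is an uncertainty principle on the Boolean cube whose threshold depends on whether a formula is satisfiable.
- **Consequences for other problems.** Both bounds hold for the binary split of maximum information gain. The conditional lower bound also holds for Gini gain, the variance explained by 2-means, and quadratic programming with a ratio objective (Corollary 1).

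The lower bound applies to connected clusters as well, by taking the complete graph. The algorithm does not enforce connectivity.

## 2 Preliminaries

Let $V$ be a set of $n\ge2$ nodes. Each node has a baseline $b(v)>0$ and a count $c(v)\ge0$, both rational and written in binary. For a function $a$ on $V$, write $a(S)=\sum_{v\in S}a(v)$. Let

$$\mathrm{kl}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$

**The Kulldorff statistic.** Put $P=c/c(V)$ and $Q=b/b(V)$. The score of $S$ is $F(S)=c(V)\,\mathrm{kl}(P(S),Q(S))$ if $P(S)>Q(S)$, and $0$ otherwise.

**Elementary bounds.** For $p\in[0,1]$, $q\in(0,1)$ and $d=p-q$,

$$\frac{d^2}{2(q+|d|)}\le \mathrm{kl}(p,q)\le\frac{d^2}{q(1-q)},\tag{1}$$

$$p\ln(p/q)-p\le \mathrm{kl}(p,q)\le p\ln(p/q)\qquad\text{if }p\ge q,\tag{2}$$

$$\mathrm{kl}(p,q)\le(2+\ln R)|d|\qquad\text{if }q\le\tfrac12,\ R\ge1,\ p\le Rq.\tag{3}$$

The lower bound in (1) is Taylor's theorem with $\partial_p^2\mathrm{kl}\ge1/p$. The upper bound uses $\ln x\le x-1$. For (2), the second term of $\mathrm{kl}$ lies in $[-p,0]$. For (3), use (1) when $p<q$. When $p\ge q$, use $p\ln(p/q)\le d\ln R+d$.

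## 3 Subset Scan Statistics With Uncertainty

We are given count vectors $c_1,\dots,c_N$, called scenarios, each with a positive total. Nothing is assumed about how they were generated. Let $F_i$ be the Kulldorff score in scenario $i$.

### 3.1 Problem Formulations

These are the two formulations of Cadena et al. (2018), without the connectivity requirement.

**Problem 1 (SAA).** *Find $S\subseteq V$ maximizing $\bar F(S)=\frac1N\sum_iF_i(S)$.*

**Problem 2 (Max-Min).** *Find $S\subseteq V$ maximizing $\min_iF_i(S)$.*

Put $P_i=c_i/c_i(V)$, $w_i=c_i(V)/N$ and $a_i=P_i-Q$. The *two-sided score* is

$$D(S)=\sum_iw_i\,\mathrm{kl}(P_i(S),Q(S))=\bar F(S)+\bar F(V\setminus S),\tag{4}$$

with $D(\emptyset)=D(V)=0$. By (4), maximizing $\bar F$ and maximizing $D$ are equivalent up to a factor of 2.

**Example.** Take unit baselines and split $V$ into equal halves. One scenario has count 2 on the first half and 0 on the second, and another scenario has the reverse. Either half has $\bar F=(n/2)\ln2$. The pooled counts are constant, so a scan of the pooled data detects nothing.

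## 4 Challenges Arising From Uncertainty

The two formulations behave very differently. Unless P = NP, Problem 2 admits no approximation ratio at all.

**Observation 1.** *It is NP-hard to decide whether the optimum of Problem 2 is positive.*

*Proof.* Use unit baselines. Given an integer vector $a$ with $a(V)=0$, the counts $K+a(v)$, for large $K$, give $S$ a positive score exactly when $a(S)>0$. Given a 3-CNF formula, create a node for each variable and two more nodes $t,f$. The vector $1_t-1_f$ forces $t\in S$ and $f\notin S$. For each clause, let each positive literal contribute $+1$ to its variable. Let each negative literal contribute $-1$ to its variable and $+1$ to $t$. Choose $a(f)$ so that $a(V)=0$. Then $a(S)$ is the number of true literals. ∎

The rest of this section proves the lower bound for Problem 1.

**Randomized Gap-ETH** (Dinur 2016; Manurangsi and Raghavendra 2017). *There are $c_0,\varepsilon_0>0$ such that no randomized $O(2^{c_0m_0})$-time algorithm distinguishes, with error at most $1/3$, satisfiable 3-CNF formulas with $m_0$ clauses from those in which every assignment falsifies at least $\varepsilon_0m_0$ clauses.*

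**Theorem 1.** *Under randomized Gap-ETH, no randomized polynomial-time algorithm approximates $\max\bar F$ or $\max D$ within a factor $o(\log n)$. This holds even if $N\le n$, the baselines are equal, the scenario totals are equal, and the pooled counts $\sum_ic_i(v)$ are equal.*

**Intuition behind the reduction.** We turn a formula into a space of low-degree polynomials on the cube. If the formula is satisfiable, the space correlates with the indicator of a very small set. If it is far from satisfiable, every polynomial in the space has negligible mass on all sets of that size, and even on exponentially larger ones.

We then build $\Theta(\log n)$ groups of nodes at different scales. The small set yields a signal of the same amplitude in every group, so one cluster collects it from all of them. Without such a set, the amplitudes in different groups differ geometrically, and a cluster gains little by combining groups.

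### 4.1 From formulas to subspaces

Encode truth values by $\pm1$, with $+1$ meaning true. A clause $l_1\vee l_2\vee l_3$ holds exactly when fresh variables $u_1,\dots,u_4$ can be set so that each of the triples

$$(\neg l_1,u_1,u_2),\qquad(l_2,u_2,u_3),\qquad(\neg l_3,u_3,u_4)$$

has exactly one true entry. For each triple, require that its sum plus a global variable $x_0$ be zero. Negating all variables preserves every equation, so we may assume $x_0=1$.

Next apply the degree reduction of Papadimitriou and Yannakakis (1991). Give each occurrence of a variable its own copy. Link the copies by equations $x-x'=0$ along a bounded-degree graph of edge expansion at least 1. This preserves satisfiability and does not decrease the minimum number of violated equations.

We obtain $m=12m_0$ variables $x_j\in\{\pm1\}$ and equations

$$L_e(x)=\sum_{j\in e}\sigma_{e,j}x_j=0,\qquad\sigma_{e,j}\in\{\pm1\},\quad|e|\le4.$$

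Each variable occurs in at most $d_0=O(1)$ equations. In the **yes case** the system is satisfiable. In the **no case** every assignment violates at least $\varepsilon m$ equations, where $\varepsilon=\varepsilon_0/12$.

**Notation.** Norms and inner products of real functions on $\{\pm1\}^m$ use the uniform measure. Write $f=\sum_A\hat f(A)y^A$, where $y^A=\prod_{j\in A}y_j$. Let $X_j$ be the operator that flips coordinate $j$. Then $\sum_jX_j$ multiplies homogeneous polynomials of degree $d$ by $m-2d$.

Define $R_ef=\mathbb E_{y_e}[L_e(y)f(y)]$, a function of the coordinates outside $e$. By Cauchy-Schwarz, $\|R_ef\|\le2\|f\|$.

Let $H$ denote Shannon entropy and $h$ the binary entropy function, both in nats. Fix a rational constant $p<1/2$ close to $1/2$, and put

$$\xi=2\sqrt{p(1-p)},\qquad\Lambda=\ln2-h(p).$$

For a constant $0<\kappa<\min\{\Lambda,\xi,1/4\}$, to be chosen in Lemma 3, put $s=\lfloor m(1-\xi+\kappa)/2\rfloor$ and

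$$W=\{f:\deg f\le s,\ R_ef=0\text{ for all }e\}.$$

Let $\Pi$ be the orthogonal projection onto $W$. The condition $R_ef=0$ says that

$$\sum_{j\in e}\sigma_{e,j}\hat f(A\cup\{j\})=0\quad\text{for every }A\text{ disjoint from }e.\tag{5}$$

In particular, each homogeneous part of a member of $W$ lies in $W$.

**Lemma 1.** *There is $c_1=c_1(\kappa)>0$ such that, in the yes case and for large $m$, some $E\subseteq\{\pm1\}^m$ of density $\delta\in[e^{-2m\Lambda},e^{-m\Lambda}]$ satisfies $\|\Pi1_E\|^2\ge c_1\delta$.*

*Proof.* Let $x$ be a solution. Let $f_r$ be the indicator of the Hamming sphere of radius $r$ around $x$, scaled to have norm 1. Counting edges gives $\langle f_r,\sum_jX_jf_{r+1}\rangle=\sqrt{(r+1)(m-r)}$.

Put $k=\lceil4/\kappa\rceil$ and $f=k^{-1/2}\sum_rf_r$, summed over the $k$ consecutive radii ending at $\lfloor pm\rfloor$. Then $\|f\|=1$ and

$$\Big\langle f,\sum_jX_jf\Big\rangle=(1-1/k)\xi m+O(1)\ge(\xi-\kappa/2)m.$$

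Hence $\sum_A|A|\hat f(A)^2\le m(1-\xi+\kappa/2)/2$. By Markov's inequality, the part of $f$ of degree at most $s$ has squared norm at least $(\kappa/2)/(1-\xi+\kappa)\ge\kappa/2$.

Since $f$ depends only on the distance from $x$, the coefficient $\hat f(A)$ equals $x^A$ times a function of $|A|$. So (5) follows from $L_e(x)=0$, and the low-degree part of $f$ lies in $W$. Thus $\|\Pi f\|^2\ge\kappa/2$.

By the triangle inequality, one of the $k$ spheres has $\|\Pi f_r\|^2\ge\kappa/(2k)=:c_1$. Its density is in the stated range because $e^{mh(r/m)}/(m+1)\le\binom mr\le e^{mh(r/m)}$. ∎

### 4.2 An uncertainty principle for the no case

If $\|\varphi\|=1$, write $Y\sim\varphi^2$ for the random point with $\Pr(Y=y)=2^{-m}\varphi(y)^2$.

**Lemma 2.** *There is $\gamma=\gamma(p,d_0,\varepsilon)>0$ such that, in the no case, no function $\varphi$ of norm 1 satisfies all three of the following:*

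1. $H(Y)\le m(h(p)+\gamma)$ *for* $Y\sim\varphi^2$;
2. $\sum_j\langle\varphi,X_j\varphi\rangle\ge m(\xi-\gamma)$;
3. $\sum_e\|R_e\varphi\|^2\le\gamma m$.

*Proof.* Suppose $\varphi$ satisfies all three, with $\gamma<1$. We reveal a few coordinates of $Y$ and read an assignment from the conditional biases.

*Conditioning.* For $B\subseteq[m]$ and a value of $Y_B$ of positive probability, let $\varphi'$ be the corresponding restriction of $\varphi$, scaled to norm 1. For $j\notin B$, write $\varphi'=\alpha+y_j\beta$, where $\alpha,\beta$ do not depend on $y_j$. Put

$$u_j=\langle\varphi',X_j\varphi'\rangle=\|\alpha\|^2-\|\beta\|^2,\qquad z_j=\mathbb E[Y_j\mid Y_B]=2\langle\alpha,\beta\rangle.$$

Cauchy-Schwarz gives $u_j^2+z_j^2\le1$. For $j\notin B$ and $e\cap B=\emptyset$, averaging over $Y_B$ gives

$$\mathbb Eu_j=\langle\varphi,X_j\varphi\rangle,\qquad\mathbb E\,h\big(\tfrac{1-z_j}2\big)=H(Y_j\mid Y_B),\qquad\mathbb E\|R_e\varphi'\|^2=\|R_e\varphi\|^2.\tag{6}$$

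*A nonnegative deficit.* Let $g(u)=h\big((1-\sqrt{1-u^2})/2\big)$ on $[-1,1]$. This function is even, and $g'(1/\cosh t)=t/\sinh t$ for $t>0$. So $g$ is strictly convex and $0<g'(\xi)<1$. Also $g(\xi)=h(p)$. On the closed unit disk, define

$$\Gamma(u,z)=h\big(\tfrac{1-z}2\big)-h(p)-g'(\xi)(u-\xi).$$

We have $h(\frac{1-z}2)\ge g(u)$, with equality only on the unit circle. Therefore $\Gamma\ge0$, and its only zeros are $(\xi,\pm(1-2p))$. Write $\Gamma_j=\Gamma(u_j,z_j)$.

Let $B_t$ contain each coordinate independently with probability $t$. Order the coordinates by independent uniform times in $[0,1]$ and apply the chain rule for entropy. By (6) and conditions 1 and 2,

$$\int_0^1\sum_j\mathbb E[\Gamma_j\mid j\notin B_t]\,dt=H(Y)-mh(p)-g'(\xi)\Big(\sum_j\langle\varphi,X_j\varphi\rangle-m\xi\Big)\le2\gamma m.$$

The integrand is nonnegative. So for some $t\le\sqrt\gamma$, the random set $B=B_t$ satisfies

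$$\mathbb E\sum_{j\notin B}\Gamma_j\le2\sqrt\gamma\,m.\tag{7}$$

*Decoding.* Put $x_j=\operatorname{sign}(z_j)$ if $j\notin B$ and $z_j\ne0$, and $x_j=1$ otherwise. We claim that there is $\eta=\eta(p)>0$ such that every equation $e$ that is disjoint from $B$ and violated by $x$ satisfies

$$\|R_e\varphi'\|^2+\sum_{j\in e}\Gamma_j\ge\eta.\tag{8}$$

Choose $\vartheta\in(0,\pi/4)$ with $\cos2\vartheta=\xi$ and $\sin2\vartheta=1-2p$. Let $\chi_j=\cos\vartheta+x_jy_j\sin\vartheta$. Let $\Pi_j$ be the orthogonal projection onto products of $\chi_j$ with functions of the other coordinates. Then

$$\|\Pi_j\varphi'\|^2=\|\alpha\cos\vartheta+x_j\beta\sin\vartheta\|^2=\tfrac12\big(1+\xi u_j+(1-2p)|z_j|\big).$$

The right side equals 1 at both zeros of $\Gamma$. By compactness, for every $\eta'>0$ there is $\eta>0$ such that $\Gamma_j<\eta$ implies $\|\varphi'-\Pi_j\varphi'\|\le\eta'$.

Suppose $\Gamma_j<\eta$ for all $j\in e$. The projections $\Pi_j$ commute, so $\varphi'$ is within $4\eta'$ of a function $\varphi''\prod_{j\in e}\chi_j$. Here $\varphi''$ does not depend on $y_e$, and $\|\varphi''\|\ge1-4\eta'$. The operator $R_e$ maps this function to $L_e(x)\sin\vartheta\,(\cos\vartheta)^{|e|-1}\varphi''$. Since $|L_e(x)|\ge1$,

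$$\|R_e\varphi'\|\ge(1-4\eta')\sin\vartheta\cos^3\vartheta-8\eta'.$$

Choosing $\eta'$ and then $\eta$ small enough proves (8).

In expectation, at most $d_0\sqrt\gamma\,m$ equations meet $B$. By (6), (7), (8) and condition 3, the expected number of violated equations is at most

$$d_0\sqrt\gamma\,m+\frac{(\gamma+2d_0\sqrt\gamma)\,m}{\eta}.$$

For small $\gamma$ this is less than $\varepsilon m$, a contradiction. ∎

The next lemma turns this statement about entropy into an exponentially small bound.

**Lemma 3.** *For a sufficiently small constant $\kappa=\kappa(p,d_0,\varepsilon)>0$, the following holds in the no case. If $f\in W$ and $|E|\le e^{m(h(p)+\kappa)}$, then*

$$\|f1_E\|^2\le(m+1)e^{-\kappa^2m}\|f\|^2.$$

*Proof.* It suffices to show $\|\psi1_E\|^2\le e^{-\kappa^2m}$ for homogeneous $\psi\in W$ of norm 1. The lemma then follows by the triangle inequality and Cauchy-Schwarz over the homogeneous parts of $f$.

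Suppose this fails for some $\psi$. Using Hamming distance, put $\omega(y)=e^{-\kappa\,\mathrm{dist}(y,E)}$ and $\varphi=\omega\psi/\|\omega\psi\|$. We check the three conditions of Lemma 2.

For $Y\sim\varphi^2$,

$$\mathbb E\,e^{2\kappa\,\mathrm{dist}(Y,E)}=\|\omega\psi\|^{-2}\le e^{\kappa^2m}.$$

Jensen's inequality gives $\mathbb E\,\mathrm{dist}(Y,E)\le\kappa m/2$. The point $Y$ is determined by a nearest point of $E$ and the set of coordinates where the two differ. By subadditivity and concavity of entropy,

$$H(Y)\le m\big(h(p)+\kappa+h(\kappa/2)\big).$$

Flipping one coordinate changes $\omega$ by a factor of at most $e^\kappa$. Hence $\|X_j(\omega\psi)-\omega X_j\psi\|\le2\kappa\|\omega\psi\|$. Since $\psi$ is an eigenfunction of $\sum_jX_j$ with eigenvalue at least $m-2s$,

$$\sum_j\langle\varphi,X_j\varphi\rangle\ge m-2s-2\kappa m\ge m(\xi-3\kappa).$$

Let $\omega_e$ be $\omega$ evaluated with the coordinates in $e$ set to 1. Then $|\omega-\omega_e|\le(e^{4\kappa}-1)\omega\le8\kappa\omega$, and $R_e(\omega_e\psi)=\omega_eR_e\psi=0$. So $\|R_e\varphi\|\le16\kappa$, and

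$$\sum_e\|R_e\varphi\|^2\le256\kappa^2d_0m.$$

The constant $\gamma$ does not depend on $\kappa$. For small $\kappa$, these three bounds contradict Lemma 2. ∎

### 4.3 From subspaces to scenarios

Let $M=\sum_{d\le s}\binom md$, and identify polynomials of degree at most $s$ with their coefficient vectors in $\mathbb R^M$. By (5), $\Pi$ acts on this space as a rational matrix computable in time polynomial in $M$ and $m$. Define

$$\Phi(y)=\Pi\big((y^A)_{|A|\le s}\big)\in\mathbb Q^M.$$

This map has three properties:

- $\|\Phi(y)\|^2\le M$.
- For each unit vector $u$, the function $\langle u,\Phi(\cdot)\rangle$ lies in $W$ and has norm at most 1.
- $\|\mathbb E[\Phi1_E]\|=\|\Pi1_E\|$ for each set $E$.

Let $\mathcal R$ be the set of powers of two in $[e^{m(\Lambda-\kappa)},e^{m\Lambda}]$, and put $J=|\mathcal R|$. For large $m$, we have $\kappa m\le J\le2m$. For $r\in\mathcal R$, let

$$Z_r=\sum_{k=1}^r\epsilon_k\Phi(y^{(k)}),$$

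with independent uniform signs $\epsilon_k$ and independent uniform points $y^{(k)}$.

Let $T$ be the least power of two with $T\ge M^3e^{4m\Lambda}$. For each $r\in\mathcal R$, draw $T/r$ independent samples of $Z_r$. Each sample $z$ creates two nodes, carrying the vectors $z$ and $-z$. Write $z(v)$ for the vector of node $v$. Then $z(V)=0$ and $2M\le n\le4T$. Define

$$\mathrm{val}=\max_{S\ne\emptyset}\frac{\|z(S)\|^2}{|S|}.$$

**Lemma 4.** *For large $m$, with probability at least $0.9$, we have $\mathrm{val}\ge c_1JT/640$ in the yes case and $\mathrm{val}\le CT$ in the no case. Here $C$ is an absolute constant.*

*Proof. Yes case.* Take $E$ and $\delta$ from Lemma 1, and let $u$ be the unit vector in the direction of $\mathbb E[\Phi1_E]$. Call a sample *marked* if some $k$ has $y^{(k)}\in E$ and $\epsilon_k=1$. Let $S$ contain the node carrying $+z$ for each marked sample $z$. Then $\mathbb E|S|\le JT\delta/2$.

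Each summand of $Z_r$ has mean zero. Computing the expectation on the unmarked event by independence, and negating it, gives

$$\mathbb E[Z_r1_{\text{marked}}]=\tfrac r2(1-\delta/2)^{r-1}\,\mathbb E[\Phi1_E].$$

Since $r\delta\le1$, the variable $\langle u,z(S)\rangle$ has mean at least $JT\sqrt{c_1\delta}/4$. Its variance is at most $\sum_r(T/r)\,r=JT$, and $T\delta\to\infty$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$,

$$\langle u,z(S)\rangle\ge JT\sqrt{c_1\delta}/8\qquad\text{and}\qquad|S|\le10JT\delta.$$

This gives the stated bound.

*No case.* Fix a unit vector $u$. Let $f=\langle u,\Phi\rangle$ and $r_0=e^{m(\Lambda-\kappa)}$. Split $f=f_1+f_2$, where $f_2=f\,1_{\{f^2>r_0\}}$. The support of $f_2$ has at most $2^m/r_0=e^{m(h(p)+\kappa)}$ points. So Lemma 3 gives $\|f_2\|^2\le1/(4J)$ for large $m$.

Also $\mathbb Ef_1^4\le r_0$. Hence, for $r\in\mathcal R$,

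$$\mathbb E\Big(\sum_{k\le r}\epsilon_kf_1(y^{(k)})\Big)^4\le rr_0+3r^2\le4r^2.$$

Markov's inequality, applied to the two parts separately, gives for every $t>0$

$$\Pr(|\langle u,Z_r\rangle|\ge t)\le\min\Big\{1,\frac{64r^2}{t^4}\Big\}+\frac r{Jt^2}.$$

Let $\nu(u,t)$ be the number of nodes with $\langle u,z(v)\rangle\ge t$. This equals the number of samples with $|\langle u,z\rangle|\ge t$. Summing two geometric series,

$$\mathbb E\,\nu(u,t)\le T\Big(\sum_{r\ge t^2}\frac1r+\sum_{r<t^2}\frac{64r}{t^4}+\frac1{t^2}\Big)\le\frac{131\,T}{t^2}.$$

We make this uniform in $u$ and $t$ using a standard bound. For $k$ i.i.d. samples and a class of sets of VC dimension $d\ge1$, the expected largest deviation of a count from its mean is $O(\sqrt{dk})$ (Vershynin 2018, Theorem 8.3.23). Halfspaces in $\mathbb R^M$ have VC dimension $M+1$. Summing over $r$ and applying Markov's inequality, with probability at least $0.9$,

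$$\nu(u,t)\le131\,T/t^2+O(\sqrt{MT})\qquad\text{for all }u,t.$$

If $t^2>Me^{2m\Lambda}$, then $\nu(u,t)=0$. Otherwise $\sqrt{MT}\le T/t^2$ by the choice of $T$. So $\nu(u,t)=O(T/t^2)$ for all $u$ and $t$.

It follows that the $k$th largest value of $\langle u,z(v)\rangle$ is $O(\sqrt{T/k})$. Summing over $k\le|S|$ gives $\langle u,z(S)\rangle=O(\sqrt{T|S|})$ for all $u$ and $S$. ∎

*Proof of Theorem 1.* Use unit baselines and an integer $K\ge\max\{1,\max_v\|z(v)\|_\infty\}$. For each coordinate $i\le M$, create two scenarios, with counts $K+z_i(v)$ and $K-z_i(v)$. Every scenario has total $nK$, and the pooled counts are constant. If integer counts are wanted, clearing denominators only rescales the scores.

For $0<|S|\le n/2$, the difference $d=\pm z_i(S)/(nK)$ satisfies $|d|\le Q(S)$. By (1),

$$\frac14\cdot\frac{\|z(S)\|^2}{MK|S|}\le D(S)\le2\cdot\frac{\|z(S)\|^2}{MK|S|}.$$

Both $D(S)$ and $\|z(S)\|$ are unchanged by complementing $S$. So $\max D$ and $\max\bar F$ are within absolute constant factors of $\mathrm{val}/(MK)$. By Lemma 4, the yes and no cases differ by a factor $\Omega(m)$, with a constant depending on $p$. Since $n\to\infty$ and $\log n=O(m)$, an $o(\log n)$-approximation distinguishes them for large $m$.

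The reduction and the supposed algorithm together take time $T^{O(1)}$, with an exponent independent of $p$. We have $M\le e^{m\,h((1-\xi+\Lambda)/2)}$. As $p\to1/2$, we have $\xi\to1$ and $\Lambda\to0$. So fixing $p$ close enough to $1/2$ makes the total time $O(2^{c_0m_0})$. This contradicts randomized Gap-ETH. ∎

## 5 Proposed Method

We use the following algorithmic form of Grothendieck's inequality.

**Fact** (Alon and Naor 2006). *There are an absolute constant $\rho\in(0,1]$ and a deterministic polynomial-time algorithm that, given a rational matrix $(m_{iv})$, finds signs $s_i,t_v$ such that*

$$\sum_{i,v}m_{iv}s_it_v\ge\rho\sum_{i,v}m_{iv}\langle u_i,u'_v\rangle\quad\text{for all unit vectors }u_i,u'_v.$$

### 5.1 Algorithm for the Sample Average Approximation

Put $\ell=4+2\ln(2n)$. For $\delta>0$, let $U_\delta=\{v:Q(v)\le\delta\}$ and $\tau=\ell\delta$. The semidefinite program $\mathrm{SDP}(\delta)$ has a vector $\lambda_i$ for each scenario and a vector $x_v$ for each $v\in U_\delta$:

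$$\begin{aligned}\text{maximize}\quad&\sum_i\sum_{v\in U_\delta}w_ia_i(v)\langle\lambda_i,x_v\rangle-\frac\tau2\sum_iw_i\|\lambda_i\|^2\\\text{subject to}\quad&\|\lambda_i\|^2\le1,\qquad\|x_v\|^2\le1,\qquad\sum_{v\in U_\delta}Q(v)\|x_v\|^2\le\delta.\end{aligned}$$

Denote its optimum by $Z_\delta\ge0$.

**Algorithm 1: PrioritySAA**

1. Start with an empty list of candidates.
2. For $\delta=\frac12,\frac14,\dots$, while $\delta\ge\min_vQ(v)$:
   - Solve $\mathrm{SDP}(\delta)$.
   - Apply the Fact to $m_{iv}=w_ia_i(v)\|\lambda_i\|\|x_v\|$, obtaining signs $s_i,t_v$.
   - Sort $U_\delta$ by the priority $\pi(v)=t_v\|x_v\|$.
   - Add all prefixes and suffixes, including $U_\delta$, to the list.
3. Among the candidates and their complements, return the set with the largest $\bar F$.

**Intuition behind the algorithm.** The parameter $\delta$ is a guess for the baseline share of the best set. The divergence is quadratic for small deviations and linear, up to a logarithm, for large ones. Optimizing over $\lambda_i$ reproduces these two regimes.

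There are two logarithmic losses. One comes from dropping the logarithm in the linear regime, and the other from thresholding the priorities. Thresholding loses only in the quadratic regime. Placing the transition at $\tau=\ell\delta$ therefore keeps the two losses from multiplying.

**Theorem 2.** *PrioritySAA is a deterministic polynomial-time $O(\log n)$-approximation for Problem 1. Selecting the candidate with the largest $D$ gives the same guarantee for $D$. The implied constant is absolute.*

The proof has two steps.

**Lemma 5.** *Some $\delta$ tried by the algorithm satisfies $\max_SD(S)\le8\ell Z_\delta+2D(U_\delta)$.*

*Proof.* We may assume $\max D>0$. By symmetry, choose a maximizer $S^*$ with $q=Q(S^*)\le1/2$. Take the power of two $\delta$ with $q\le\delta<2q$. Then $S^*\subseteq U_\delta$ and $Q(U_\delta)\le2nq$. Write $p_i=P_i(S^*)$, $d_i=p_i-q$ and $R=(2en)^2$, so that $\ell=2+\ln R$.

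Suppose $p_i>Rq$. Then $P_i(U_\delta)\ge p_i>Q(U_\delta)$, and (2) gives

$$\mathrm{kl}(P_i(U_\delta),Q(U_\delta))\ge p_i\ln\frac{p_i}{2enq}\ge\frac{p_i}2\ln\frac{p_i}q\ge\frac12\mathrm{kl}(p_i,q).$$

So these scenarios contribute at most $2D(U_\delta)$ to $D(S^*)$.

For each other scenario, (1) and (3) give

$$\mathrm{kl}(p_i,q)\le\min\{4d_i^2/\delta,\ \ell|d_i|\}\le4\ell\min\{d_i^2/\tau,\ |d_i|\}.$$

Consider the one-dimensional solution in which $x=1_{S^*}$ and $\lambda_i$ is $d_i/\tau$ clipped to $[-1,1]$. It is feasible, so

$$Z_\delta\ge\sum_iw_i\Big(\lambda_id_i-\frac\tau2\lambda_i^2\Big)\ge\frac12\sum_iw_i\min\{d_i^2/\tau,\ |d_i|\}.$$

Hence the other scenarios contribute at most $8\ell Z_\delta$. ∎

**Lemma 6.** *For each $\delta$ tried, some candidate $S$ has $D(S)\ge\rho^2Z_\delta/64$.*

*Proof.* Let $\Delta$ be the largest value of $D$ among the candidates. For the optimal vectors, put

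$$L=\sum_iw_i\|\lambda_i\|^2,\qquad G=Z_\delta+\tau L/2.$$

Thus $G$ is the bilinear part of the objective, $G\ge Z_\delta$, and $\tau L\le2G$. With $\mu_i=s_i\|\lambda_i\|$, the Fact gives

$$\sum_iw_i\mu_i\sum_va_i(v)\pi(v)\ge\rho G.$$

So either the positive part or the negative part of $\pi$ is a function $f:U_\delta\to[0,1]$ with

$$\sum_iw_i|\mu_i|\,\Big|\sum_va_i(v)f(v)\Big|\ge\frac{\rho G}2.$$

For $t\in(0,1)$, let $S_t=\{v:f(v)>t\}$, which is a candidate. Put $q_t=Q(S_t)$ and $\Psi_t=\sum_iw_i|\mu_i||a_i(S_t)|$. Since $f=\int_0^11_{S_t}\,dt$,

$$\int_0^1\Psi_t\,dt\ge\rho G/2.\tag{9}$$

If $S_t$ is neither $\emptyset$ nor $V$, then Cauchy-Schwarz, (1) and $|\mu_i|\le1$ give

$$\Psi_t^2\le\Big(\sum_i\frac{w_i\,a_i(S_t)^2}{q_t+|a_i(S_t)|}\Big)\Big(\sum_iw_i\mu_i^2\big(q_t+|a_i(S_t)|\big)\Big)\le2\Delta(q_tL+\Psi_t).$$

Otherwise $\Psi_t=0$. In all cases,

$$\Psi_t\le2\Delta+\sqrt{2\Delta Lq_t}.\tag{10}$$

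We have $q_t\le n\delta$ and $\int_0^12tq_t\,dt=\sum_vQ(v)f(v)^2\le\delta$. Split the following integral at $n^{-1/2}$ and apply Cauchy-Schwarz to the upper part:

$$\int_0^1\sqrt{q_t}\,dt\le\sqrt\delta+\Big(\delta\int_{n^{-1/2}}^1\frac{dt}{2t}\Big)^{1/2}=\sqrt\delta\Big(1+\tfrac12\sqrt{\ln n}\Big)\le\sqrt\tau.$$

Together with (9) and (10), this yields

$$\rho G/2\le2\Delta+\sqrt{2\Delta L\tau}\le2\Delta+2\sqrt{\Delta G}.$$

If $\Delta\ge G$, we are done. Otherwise the right side is at most $4\sqrt{\Delta G}$, so $\Delta\ge\rho^2G/64$. ∎

*Proof of Theorem 2.* By Lemmas 5 and 6, some candidate $S$ satisfies

$$\max\bar F\le\max D\le(512\ell/\rho^2+2)\,D(S).$$

By (4), either $S$ or its complement has $\bar F\ge D(S)/2$.

The number of values of $\delta$ is polynomial in the input length $\mathcal L$. Each semidefinite program has a bounded feasible region containing a ball of radius $2^{-\mathrm{poly}(\mathcal L)}$. It can therefore be solved to additive accuracy $2^{-\mathrm{poly}(\mathcal L)}$ in polynomial time, and norms and scores can be evaluated to the same accuracy. By (1), $\max D$ is either zero or at least $2^{-\mathrm{poly}(\mathcal L)}$. So numerical errors cost at most a further constant factor. ∎

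**The expected score.** The ratio does not depend on $N$, so additional samples cost only time. Suppose the scenarios are i.i.d. and all scores lie in $[0,F_{\max}]$. Bernstein's inequality and a union bound show that, with probability at least $0.9$, every $S$ satisfies

$$|\bar F(S)-\mathbb EF(S)|\le\tfrac12\mathbb EF(S)+O(nF_{\max}/N).$$

The returned set then has expected score at least $\max_S\mathbb EF(S)/O(\log n)-O(nF_{\max}/N)$.

## 6 Consequences for Splitting and Clustering

Let $(A,Y)$ have an explicitly given joint distribution, where the attribute $A$ takes $n$ values and the class $Y$ takes any finite number of values. The *information gain* of a split $S$ is the mutual information $I(1_{A\in S};Y)$. Maximizing it is the same as designing the most informative one-bit quantizer of $A$.

**Corollary 1.** *The maximum information gain has a deterministic polynomial-time $O(\log n)$-approximation. Under randomized Gap-ETH, none of the following has a polynomial-time $o(\log n)$-approximation:*

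1. *the maximum information gain, or the maximum Gini gain, of a binary split;*
2. *the maximum between-cluster sum of squares over bipartitions of $n$ points in Euclidean space of arbitrary dimension;*
3. *the maximum of $x^\top\Sigma x/x^\top x$ over nonzero $x\in\{-1,0,1\}^n$, for a positive semidefinite matrix $\Sigma$.*

*Proof.* Take $c_i(v)=\Pr(A=v,Y=i)$ and $b(v)=\Pr(A=v)$. The information gain of $S$ is then $N\cdot D(S)$, so Theorem 2 applies. In the instances of Theorem 1, the baselines are proportional to the pooled counts. These instances therefore have this form after rescaling, which proves hardness for information gain.

The Gini gain equals $\sum_i\Pr(Y=i)^2a_i(S)^2/(Q(S)(1-Q(S)))$. On our instances it is proportional to

$$\frac{n\,\|z(S)\|^2}{|S|(n-|S|)},$$

which is the between-cluster sum of squares of the points $z(v)$. Its maximum lies in $[\mathrm{val},2\,\mathrm{val}]$.

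Finally, let $\Sigma$ be the Gram matrix of the vectors $z(v)$. For disjoint $S,S'$,

$$\|z(S)-z(S')\|^2\le2\,\mathrm{val}\cdot(|S|+|S'|).$$

So the maximum in item 3 also lies in $[\mathrm{val},2\,\mathrm{val}]$. Lemma 4 and the running-time argument of Theorem 1 finish the proof. ∎

## 7 Related Work

The formulations are due to Cadena et al. (2018). Summing scores over data streams goes back to Kulldorff et al. (2007). Neill, McFowland, and Zheng (2013) optimize multivariate scan scores by alternating maximization, which finds local optima.

For decision trees, Breiman et al. (1984) proved that sorting is optimal with two classes. With more classes, an optimal split is induced by a hyperplane (Chou 1991; Burshtein et al. 1992). This gives polynomial time for fixed $N$; see also Onn and Rothblum (2004). Coppersmith, Hong, and Hosking (1999) proposed sorting by a principal component as a heuristic. Laber, Molinaro, and Mello Pereira (2018) approximate the impurity that *remains* after a split within a constant factor, which gives no ratio for the gain. Bhatt et al. (2021) compare a quantizer with the unquantized mutual information, whereas we compare it with the best quantizer.

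The closest work on approximability is that of Bhaskara et al. (2012) on quadratic ratio objectives. They obtain a polylogarithmic ratio in the positive semidefinite case by rounding an eigenvector. For general matrices, they rule out constant ratios under an average-case hypothesis or a variant of the Unique Games Conjecture. Our thresholding step is in the same spirit as their rounding. Fixing vector lengths and rounding only the signs is a known way to use Grothendieck's inequality; see Nesterov (1998) and Bhattiprolu, Lee, and Naor (2021).

The lower bound draws on several earlier ideas. Barak et al. (2012) related sparse vectors in subspaces to hypercontractive norms, and proved hardness for those norms under ETH. Manurangsi (2017) used reductions of slightly subexponential size to obtain strong gaps for densest subgraph. Without the constraints $R_e$, the tradeoff between degree and support size is that of Friedman and Tillich (2005) and Polyanskiy and Samorodnitsky (2019). Lemma 3 shows that a system that is far from satisfiable shifts this threshold. The convex function $g$ appears in Wootters (1998). Decoding after conditioning on a few coordinates follows Brandão and Harrow (2013), and exponential distance weights are due to Agmon (1982).

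## 8 Conclusions

For the unconstrained sample-average Kulldorff statistic, sorting and scanning survives arbitrary uncertainty at the cost of a factor $O(\log n)$. Under randomized Gap-ETH, that order is optimal. We have not optimized the constants or evaluated the algorithm empirically. Our guarantee for the one-sided score uses complements, so it does not extend to a cap on cluster size, and it does not cover connectivity constraints.
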